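# Error Feedback Needs Its Whole Table: A Sharp Memory–Communication Trade-off in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets vertical federated learning keep the convergence rate of uncompressed training while sending a fixed number of bits per round. The price is a table of surrogates with one row per sample, which can be much larger than the model. We prove that, at high accuracy, almost all of this table is necessary. A table with $m$ entries takes about $\frac m2\log_2(1/\delta)$ bits at the precision needed to reach squared gradient norm $\delta$. If one client's memory falls short of this by $\omega$ bits per entry, beyond a slack of $\mathcal O(\log m)$, then every method must exchange $\Omega(m\omega\Delta/\delta)$ bits on smooth nonconvex problems with initial gap $\Delta$. Under the Polyak-Łojasiewicz inequality with condition number $\kappa$, it must exchange $\Omega(m\kappa\omega^2)$ bits, so linear convergence at a fixed bandwidth is lost. These bounds allow arbitrary randomized interactive compression and local updates, and hold for additive fusion with the squared loss. We give a matching method. We also show that the optimal communication can change polynomially when the memory changes by a factor of $1+o(1)$.

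## 1 Introduction

In vertical federated learning (VFL), $K$ clients hold different features of the same $N$ samples. Client $k$ uses a local model with parameters $x_k$ to compute a representation $h_{kn}(x_k)\in\mathbb R^{\bar E}$ of each sample $n$, and a server combines these representations. Training amounts to solving

$$
\min_x\ f(x):=\frac1N\sum_{n=1}^N\phi_n\big(h_{1n}(x_1),\dots,h_{Kn}(x_K)\big)=:\Phi\big(H_1(x_1),\dots,H_K(x_K)\big).
$$

The table $H_k$ has rows $h_{kn}$ and $m:=N\bar E$ entries. Sending such tables is the main communication cost.

The guarantees for direct compression require the precision to grow during training (Castiglia et al., 2022). Valdeira et al. (2024) removed this requirement with EF-VFL, which stores a surrogate of each table and transmits compressed corrections. In the full-batch case, they obtain an $\mathcal O(1/T)$ rate with a fixed compressor, and a linear rate under the Polyak-Łojasiewicz (PL) inequality.

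In horizontal federated learning, the state used by error feedback is as large as the model. In VFL, it grows with the dataset. For a closely related scheme, Wang et al. (2022) estimate about 1 TB of extra storage for GPT2-XL. One might hope to sketch this state, keep it at low precision, or replace it with a few past iterates. We therefore ask:

> *How much of the surrogate table must a client remember in order to keep the communication savings of error feedback?*

### 1.1 Our contributions

We show that the answer is essentially all of it. Write the target as $\|\nabla f\|^2\le\delta=4^{-p}$, so that a unit-norm table at accuracy $\sqrt\delta$ occupies about $mp$ bits.

- We construct problems on which a client with $S$ bits of memory must exchange $mp-S-\mathcal O(m\log m)$ bits, up to a constant factor, for each step that gradient descent needs. For $p\gg\log m$, dropping any fixed fraction of the table therefore brings back the cost of uncompressed training.
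- Under the PL inequality, we show that the optimal communication without the table is $\Theta(m\kappa\log^2(1/\delta))$. With the table, $\mathcal O(m\kappa\log(1/\delta))$ suffices. We also determine the trade-off between these cases.
- We show that the threshold $S\approx mp$ is sharp, including its leading constant. Just above it, the table can also serve as a control variate, and communication falls by a factor of $N^{1/3}$ up to logarithms.

The lower bounds are the main contribution. The upper bounds combine standard techniques and establish tightness.

### 1.2 Related work

**Communication-efficient FL.** EF-VFL builds on EF21 (Richtárik et al., 2021). Per-sample caches are also used by Wang et al. (2022) and Li et al. (2026). Berg Thomsen et al. (2026) give tight analyses of particular error feedback algorithms. Lower bounds for distributed optimization, such as those of Tsitsiklis and Luo (1987) and Huang et al. (2022), leave memory unrestricted. We know of no earlier lower bound showing that a per-sample state is necessary.

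**Memory-constrained optimization.** Our notion of memory follows Woodworth and Srebro (2019). Marsden et al. (2022) and Menart et al. (2026) prove memory–query trade-offs for nonsmooth convex problems. For streaming Gaussian regression, Sharan et al. (2019) and OpenAI (2026) show that limited memory makes the number of samples grow with the precision. These thresholds depend on the model dimension. In our setting, centralized gradient descent needs little memory, and the threshold comes from splitting the features.

**Proof techniques.** Cutting a computation into phases linked by a small memory goes back to Borodin and Cook (1982). Beame et al. (1994) used it for communication–space trade-offs with long outputs, whereas our output fits in memory. Our objective is a hidden chain in the style of Carmon et al. (2020), with the geometric scales of Yue et al. (2023). Lemma 2 is a continuous analogue of the discrepancy bound for inner products (Chor and Goldreich, 1988), and is related to the Radon transform argument of Klartag and Regev (2011). For non-interactive quantization of inner products, see Ordentlich and Polyanskiy (2024).

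## 2 Preliminaries

Norms are Euclidean, including for matrices and tensors, unless marked as operator norms. We write $\log$ for $\log_2$. The letters $c,C$ denote positive constants. They are absolute in the lower bounds, while constants in the upper bounds may depend on the fixed number $K\ge2$ of clients.

Each local model has at most $d$ parameters. Throughout, $m$ exceeds a sufficiently large constant and

$$
\delta=4^{-p},\qquad \log m\le p\le m/d. \tag{1}
$$

Thus a local model fits in $\mathcal O(m)$ bits at the required precision.

### 2.1 Methods with bounded memory

**Definition 1 (Method).** A method with bandwidth $B$, memory $S$ and local budget $Q$ runs for $T$ rounds under the following rules.

- In each round, each client and the server exchange at most $B$ bits in total, through an arbitrary interactive protocol. As usual, timing and silence convey no information.
- A client accesses its local model by evaluating $(H_k,\nabla H_k)$, on all samples, at up to $Q$ adaptively chosen points per round.
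- Computation and workspace within a round are unlimited. Between rounds, a client keeps only a string of $S$ bits, which is initially zero.
- The server's memory is unlimited. All machines know $\Phi$, the round index and a shared random tape.

In the last round, each client outputs its block of a point $x^{\rm out}$. The method *solves* a class of problems if $\|\nabla f(x^{\rm out})\|^2\le\delta$ with probability at least $1/2$ on each of them.

We take all maps to be measurable and the budgets to be enforced on every input. The communication cost per client is $TB$. The definition includes finite-precision implementations of direct compression and of EF-VFL, with mini-batches or multiple local updates.

### 2.2 Problem setup

The first two assumptions are those of Valdeira et al. (2024) with unit constants. The third fixes the scale. We omit server parameters, which only strengthens the lower bounds.

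**Assumption 1 (Smoothness).** The gradients of $f$ and $\Phi$ are $1$-Lipschitz.

**Assumption 2 (Bounded derivative).** Each $H_k$ is continuously differentiable and $\|\nabla H_k\|\le1$ everywhere.

**Assumption 3 (Initialization).** We have $\|H_k(0)\|\le1$ for all $k$, $\|\nabla\Phi(0)\|\le1$, and $f(0)-f^\star\le\Delta\le1$, where $f^\star=\inf f$.

## 3 Proposed construction

Client 1 will have to discover directions $u_1,\dots,u_J$ in order. Finding $u_{j-1}$ reveals a fresh random matrix $A_j$. The next direction is encoded in the low-order digits of $A_jv$, where $v$ is a fixed vector held by client 2. A client that stores $v$ can reuse it for every direction. Otherwise, it must pay again at each step.

**The chain.** Fix integers $J,r\ge 1$ with $Jr\le d$, and scales $\lambda_1\ge\dots\ge\lambda_J>0$. Draw $u_1,\dots,u_J$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Write the parameters of client 1 as $z=(z_1,\dots,z_J)\in(\mathbb R^r)^J$, and let $w_j=z_j/\lambda_j$.

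Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and satisfies $|\chi'|\le2$. Set

$$
\zeta(w)=\chi(\|w\|/11)\,w,\qquad g_0=1,\qquad g_j=\chi(4\|w_j-u_j\|),\qquad y_j=\lambda_jg_{j-1}\zeta(w_j),
$$

and define

$$
F_0(z)=\sum_{j=1}^J\lambda_j^2\Big[\tfrac12\|w_j\|^2+\tfrac12+22(1-g_{j-1})\Big],\qquad
F(z)=F_0(z)-\sum_{j=1}^J\lambda_j\langle u_j,y_j\rangle .
$$

We say that $z$ *hits gate $j$* if $\|w_j-u_j\|\le1/2$. If it does not, then $g_j$ vanishes in a neighborhood of $z$.

**The vertical split.** Let $L_0\ge1$ be the absolute constant from Appendix A, and put

$$
M=m-Jr-1,\qquad c_0=\frac1{4L_0},\qquad \sigma=\frac{c_0}{\sqrt{60dm}}.
$$

Independently of the $u_j$, draw $A_j\in\mathbb R^{r\times M}$ and $v\in\mathbb R^M$ with independent standard Gaussian entries. Let

$$
b_j=A_jv+\theta_j,\qquad \theta_j=c_0\sigma^{-2}\lambda_ju_j=240L_0dm\,\lambda_ju_j. \tag{2}
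$$

Stack the blocks into $A$, $b$ and $y$. Identifying $\mathbb R^{N\times\bar E}$ with $\mathbb R\times\mathbb R^M\times\mathbb R^{Jr}$, define

$$
P=\sigma(A^\top y,-y),\qquad R=\sqrt{\tfrac12+2c_0F_0-\|P\|^2},
$$

$$
H_1(z)=(R(z),P(z)),\qquad H_2\equiv(0,\sigma v,\sigma b),\qquad \Phi(U)=\tfrac14\|U_1+U_2\|^2. \tag{3}
$$

Below $1/4$, we replace the square root by a fixed smooth extension, so that $H_1$ is defined for every draw. Any further clients have $H_k\equiv0$.

### 3.1 A method that adapts to the available memory

Our upper bounds use error feedback with surrogates stored at reduced precision. Coding differences on a shrinking grid goes back to Tsitsiklis and Luo (1987).

Let $[U]_\epsilon$ round each entry of $U$ to the nearest multiple of $\epsilon/(32K\sqrt m)$. To send $[U]_\epsilon$ when both ends know a surrogate $G$, we encode the integer grid coordinates of $[U]_\epsilon-[G]_\epsilon$. The storage precision is $\epsilon_0=m^22^{-S/m}$. If $S<2m\log m$, all surrogates are instead kept at zero.

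> **Algorithm 1.** Start with $x=0$, $\epsilon=1$ and zero surrogates. Repeat:
>
> 1. One row at a time, each client sends $U_k=[H_k(x_k)]_\epsilon$ and the server returns $Y_k=[\nabla_k\Phi(U)]_\epsilon$.
> 2. As the rows arrive, client $k$ accumulates $\hat g_k=\nabla H_k(x_k)^\top Y_k$. The surrogates are overwritten by $[U_k]_{\epsilon_0}$ and $[Y_k]_{\epsilon_0}$.
> 3. If some $\|\hat g_k\|>\epsilon/2$, the first such client moves a distance $\epsilon/4$ along $-\hat g_k$. Otherwise, stop if $K\epsilon^2\le\delta$, and halve $\epsilon$ if not.

Only the server uses $\Phi$, so the method does not need public labels.

**Sampled version.** If the whole table fits in memory, take $\epsilon_0=2^{-p}$. Perform steps 1 and 2 at the first iteration with each value of $\epsilon$, and then every $\lceil N^{1/3}\rceil$ iterations. In between, estimate $\hat g_k$ from sampled rows, as specified in Appendix C.3. The choice of period follows nonconvex SVRG (Allen-Zhu and Hazan, 2016; Reddi et al., 2016).

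## 4 Lower bounds and convergence guarantees

We first state three lemmas, which are proved in Appendix B. Let $\Gamma=\max_j\lambda_j^{-2}\sum_{i\ge j}\lambda_i^2$.

**Lemma 1 (Valid instance).** Suppose that $\lambda_1\le1/(240L_0md)$. With probability at least $19/20$, problem (3) satisfies Assumptions 1–3 with $\Delta=3\sum_j\lambda_j^2$, and:

1. $f-f^\star\le8L_0^2\Gamma\|\nabla f\|^2$ everywhere;
2. $\|\nabla f\|\ge\lambda_J/(64L_0)$ at every point that does not hit gate $J$.

**Lemma 2 (Detecting a small shift).** Let $M\ge3$, and let $A\in\mathbb R^{r\times M}$ and $v\in\mathbb R^M$ have independent standard Gaussian entries. For $\theta\in[-1,1]^r$, give Alice $A$ and give Bob $(v,Av+\theta)$. Let $\Pi_\theta$ be the transcript distribution of a fixed deterministic protocol that exchanges at most $\ell$ bits. Then, for an absolute constant $C_0$,

$$
\mathrm{TV}(\Pi_\theta,\Pi_0)\le r\Big(C_0\|\theta\|_\infty2^{\ell/(M-1)}+2^{1-M/4}\Big).
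$$

Each extra bit of precision thus costs about $M$ bits of communication. This coefficient determines the leading constant of the memory threshold.

**Lemma 3 (Slow progress).** There is an absolute constant $C_1\ge240L_0$ with the following property. Let $r=\lceil8\ln(40Qm^3)\rceil$ and $Jr\le d$. Suppose that an integer $\tau\ge1$ satisfies

$$
2^{-p}\le\lambda_1\le\frac{2^{-(S+\tau B)/m}}{C_1md^2}. \tag{4}
$$

On the random problem (3), the output of any method with $T\le\tau J$ hits gate $J$ with probability at most $1/10$.

Our theorems use the following two measures of the number of missing bits per entry:

$$
\omega=p-\frac{S+B}{m}-\log(128L_0C_1md^2),\qquad
\bar\omega=\max\Big\{0,\ p-\frac Sm+3\log m\Big\}.
$$

If $B\le m$ and $\omega>0$, both equal $p-S/m$ up to $\mathcal O(\log m)$.

### 4.1 Nonconvex setting

**Theorem 1.** Consider the problems satisfying Assumptions 1–3, and let $I=\Delta/\delta+p$.

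**(a)** If $\Delta\ge C\delta$, $d\ge C(\Delta/\delta)\log(mQ)$ and $\omega>0$, then every method that solves them has

$$
TB\ \ge\ c\,m\,\omega\,\frac\Delta\delta .
$$

**(b)** If $I\le m$, $S\ge Cm$ and $C\bar Ep\le B\le m$, then Algorithm 1 solves them with $Q=2$ and $TB=\mathcal O\big(m(1+\bar\omega)I\big)$.

**(c)** If $I\le m$ and $S\ge m(p+C\log m)$, then the sampled version solves them with $Q=2$, $B=\Theta(\bar Ep)$ and $TB=\mathcal O\big((1+IN^{-1/3})\,mp\log m\big)$.

*Proof.* See Appendix C. ∎

Parts (a) and (b) match up to constants when $\omega\ge\log m$ and $\Delta/\delta\ge p$. For comparison, EF-VFL uses $\mathcal O(m\Delta/\delta)$ bits after an initial uncompressed exchange, when its quantizer has a constant contraction factor and $\mathcal O(1)$ bits per entry. No method can reach that cost once $\omega$ exceeds a constant.

To see how abrupt the transition is, take $\bar E=1$, $p=\log^2m$, $d=\lfloor m/p\rfloor$, $\Delta/\delta=\sqrt m$, $Q=m$ and $B=\Theta(p)$. Memory $m(p-4\log m)$ forces $\Omega(m^{3/2})$ bits of communication, whereas memory $m(p+C\log m)$ allows $m^{7/6+o(1)}$. The ratio of these memory sizes tends to one.

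### 4.2 Under the PL inequality

**Assumption 4 (PL inequality).** For a given $\kappa\ge1$, we have $\|\nabla f\|^2\ge\frac2\kappa(f-f^\star)$ everywhere.

**Theorem 2.** Consider the problems satisfying Assumptions 1–4 with $\Delta=1$, and let $I=\kappa p$.

**(a)** If $\kappa\ge C$, $d\ge C\kappa p\log(mQ)$ and $\omega>0$, then every method that solves them has

$$
TB\ \ge\ c\,m\,\kappa\,\omega^2 .
$$

**(b)** Under the conditions of Theorem 1(b), with this $I$, Algorithm 1 solves them with $TB=\mathcal O\big(m\kappa(p+\bar\omega^2)\big)$.

**(c)** Theorem 1(c) holds with this $I$.

*Proof.* See Appendix C. ∎

Suppose that each round carries one bit per entry, so $B=m$, and that $p\ge C\log m$. With the full table, $\mathcal O(\kappa\log(1/\delta))$ rounds suffice. With half of it, $\Omega(\kappa\log^2(1/\delta))$ rounds are necessary. In the range of the theorem, the linear rate therefore degrades to $\exp(-\Theta(\sqrt{T/\kappa}))$.

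**Table 1.** Bits exchanged per client under the hypotheses above, with $p\ge C\log m$ and $\Delta/\delta\ge p$. The notation $\tilde{\mathcal O}$ hides powers of $p$.

| Client memory | Nonconvex | PL |
|---|---|---|
| $S=\Theta(m)$ | $\Theta\big(m\frac\Delta\delta\log\frac1\delta\big)$ | $\Theta\big(m\kappa\log^2\frac1\delta\big)$ |
| $\omega\ge\max\{\log m,\sqrt p\}$ | $\Theta\big(m\omega\frac\Delta\delta\big)$ | $\Theta(m\kappa\omega^2)$ |
| Full table, error feedback | $\mathcal O\big(m\frac\Delta\delta\big)$ | $\mathcal O\big(m\kappa\log\frac1\delta\big)$ |
| Full table, sampled version | $\tilde{\mathcal O}\big(m+mN^{-1/3}\frac\Delta\delta\big)$ | $\tilde{\mathcal O}(m+mN^{-1/3}\kappa)$ |

## 5 Conclusions

Under the assumptions of EF-VFL, its communication savings require essentially a whole surrogate table. Each missing bit costs a constant fraction of a bit per step, even if the server has unlimited memory.

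The lower bounds concern high accuracy, with $\sqrt\delta$ below order $1/(md^2)$, and local models accessed through evaluations. The hard local model has a bounded but rapidly varying derivative, as Assumptions 1 and 2 permit. We have not determined the trade-off at moderate accuracy or with Lipschitz Jacobians, and we do not claim that the last row of Table 1 is optimal.

## Appendix A Preliminaries

**Lemma 4 (Properties of the chain).** There is an absolute constant $L_0\ge1$ such that:

1. $F$ and $F_0$ are nonnegative and $L_0$-smooth, and $\|\nabla y\|_{\rm op}\le L_0$;
2. $\min F=0$ and $F(0)=F_0(0)\le23\sum_j\lambda_j^2$;
3. $\|\nabla F(z)\|\ge\lambda_J/8$ if $z$ does not hit gate $J$;
4. $F\le L_0\Gamma\|\nabla F\|^2$ everywhere.

*Proof.* As functions of $w_j$, the maps $g_j$ and $\zeta$ and their first two derivatives are bounded in operator norm, independently of $r$. The $j$th summand of $F$ or $F_0$ is therefore $\lambda_j^2$ times a function of $(w_{j-1},w_j)$ with bounded Hessian. Since $\lambda_j\le\lambda_{j-1}$, its Hessian in $z$ is bounded by an absolute constant. Each block occurs in at most two summands, which proves smoothness. The same argument with first derivatives bounds $\nabla y$.

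Clearly $F_0\ge0$. The $j$th summand of $F$, divided by $\lambda_j^2$, equals

$$
\Big(\tfrac12\|w_j\|^2+\tfrac12-\langle u_j,\zeta(w_j)\rangle\Big)+(1-g_{j-1})\big(22+\langle u_j,\zeta(w_j)\rangle\big).
$$

Both terms are nonnegative because $\|\zeta(w)\|\le\min\{\|w\|,22\}$. They vanish at $z^\star=(\lambda_ju_j)_j$. Evaluating at zero completes items 1 and 2.

With $\lambda_{J+1}=0$, and derivatives on the right taken in $w_j$, we have

$$
\frac{\nabla_{z_j}F}{\lambda_j}=w_j-g_{j-1}\nabla\zeta(w_j)^\top u_j-\frac{\lambda_{j+1}^2}{\lambda_j^2}\big(22+\langle u_{j+1},\zeta(w_{j+1})\rangle\big)\nabla g_j. \tag{5}
$$

The last term, including its sign, is a nonnegative multiple of $w_j-u_j$. The matrix $\mathrm{Id}-\nabla\zeta(w_j)$ vanishes when $\|w_j\|\le11$. Otherwise, its operator norm is at most $5\le\frac12\|w_j-u_j\|$. Taking the inner product of (5) with $w_j-u_j$ thus gives

$$
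g_{j-1}=1\quad\Longrightarrow\quad\|\nabla_{z_j}F\|\ge\tfrac12\|z_j-z_j^\star\|. \tag{6}
$$

Let $i$ be the first index with $\|w_i-u_i\|>1/4$, if there is one. Then (6) applies to all $j\le i$, and $\|\nabla F\|\ge\lambda_i/8$. This proves item 3.

For $j>i$, equation (5) gives $\|z_j-z_j^\star\|\le\|\nabla_{z_j}F\|+C\lambda_j$. Hence

$$
\|z-z^\star\|^2\le4\|\nabla F\|^2+2C^2\Gamma\lambda_i^2\le(4+128C^2\Gamma)\|\nabla F\|^2.
$$

If no such $i$ exists, the same final bound follows from (6) alone. Smoothness gives $F(z)=\mathcal O(\|z-z^\star\|^2)$, so item 4 holds after enlarging $L_0$. ∎

## Appendix B Supporting Lemmas

### B.1 Proof of Lemma 1

The quantity $\|A\|^2+Jr+\|v\|^2+\|Av\|^2$ has expectation at most $3dm$. By Markov's inequality, it is at most $60dm$ with probability at least $19/20$. We work on this event.

The hypothesis gives $\|\theta_j\|\le1$, $\sum_j\lambda_j^2\le240^{-2}$ and $\|y\|\le1$. The linear map $y\mapsto P$ has Frobenius norm at most $c_0$. Consequently,

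$$
\|P\|\le\tfrac14,\qquad\|\nabla P\|\le c_0L_0=\tfrac14,\qquad R^2\ge\tfrac14+2c_0F_0.
$$

In particular, the extension of the square root is not used. Since $F_0$ is nonnegative and $L_0$-smooth, $\|\nabla F_0\|^2\le2L_0F_0$. Therefore

$$
\|\nabla R\|\le\frac{c_0\|\nabla F_0\|+\|\nabla P\|\|P\|}{R}\le\sqrt{c_0L_0}+\frac18=\frac58,
$$

and $\|\nabla H_1\|\le1$. We also have $\|H_1(0)\|^2=\frac12+2c_0F_0(0)\le1$ and $\|H_2\|\le c_0+\sigma\sqrt J\le1$. The function $\Phi$ is a sum over rows, is $1$-smooth, and has $\nabla\Phi(0)=0$.

Finally, (2) gives

$$
\langle H_1,H_2\rangle=\sigma^2\langle y,Av-b\rangle=-c_0\sum_j\lambda_j\langle u_j,y_j\rangle.
$$

Together with $\|H_1\|^2=\frac12+2c_0F_0$, this shows that $f=F/(8L_0)$ up to an additive constant. The remaining claims follow from Lemma 4. ∎

### B.2 Proof of Lemma 2

Change $\theta$ to zero one coordinate at a time. At each change, condition on the other rows of $A$, so that Bob can compute their contributions from $v$. It therefore suffices to treat $r=1$. Write Alice's input as $a$ and Bob's as $(v,b)$.

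The protocol has at most $2^\ell$ transcripts $t$. The inputs that produce $t$ form a rectangle with indicator $\alpha_t(a)\beta_t(v,b)$, and

$$
\sum_t\alpha_t(a)\beta_t(v,b)=1\qquad\text{for all }a,v,b. \tag{7}
$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^M$, and let $\bar\alpha_t=\int\alpha_t\gamma$. For $v\ne0$, let $\rho_{t,v}$ be the density of the image of the measure $\alpha_t\gamma$ under $a\mapsto\langle a,v\rangle$. It is dominated by a Gaussian density, and its Fourier transform is $\hat\rho_{t,v}(\xi)=\widehat{\alpha_t\gamma}(\xi v)$.

We have $\Pi_\theta(t)=\mathbb E_v\int\beta_t(v,b)\rho_{t,v}(b-\theta)\,db$. Writing $D\rho(b)=\rho(b-\theta)-\rho(b)$, we obtain

$$
2\,\mathrm{TV}(\Pi_\theta,\Pi_0)\le\sum_t\mathbb E_v\int\beta_t(v,b)\,|D\rho_{t,v}(b)|\,db. \tag{8}
$$

Set $Z=2^{M/2}$ and $\Lambda=2^{1+\ell/(M-1)}$. Fix a real Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Put $\psi_\Lambda(s)=\Lambda\psi(\Lambda s)$, and split $\rho=\rho^{\rm lo}+\rho^{\rm hi}$ with $\rho^{\rm lo}=\rho*\psi_\Lambda$.

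**Large values of $b$.** The region $|b|>Z$ contributes to (8) at most

$$
\Pr(|\langle a,v\rangle+\theta|>Z)+\Pr(|\langle a,v\rangle|>Z)\le(2M+1)2^{-M}\le2^{1-M/4}.
$$

**Low frequencies.** Since $\rho^{\rm lo}_{t,v}(b)=\mathbb E_a[\alpha_t(a)\psi_\Lambda(b-\langle a,v\rangle)]$, identity (7) gives

$$
\sum_t\mathbb E_v\int\beta_t|D\rho^{\rm lo}_{t,v}|\,db
\le\mathbb E_{a,v}\int|D\psi_\Lambda(b-\langle a,v\rangle)|\,db
\le|\theta|\Lambda\|\psi'\|_{L^1}.
$$

**High frequencies.** Using Plancherel's theorem in $\mathbb R^M$, and the bound $\gamma\le(2\pi)^{-M/2}$ twice, we get

$$
\mathbb E_v|\widehat{\alpha_t\gamma}(\xi v)|^2
\le(2\pi)^{-M/2}|\xi|^{-M}(2\pi)^M\int\alpha_t\gamma^2
\le|\xi|^{-M}\bar\alpha_t.
$$

Plancherel's theorem in $\mathbb R$ then yields

$$
\mathbb E_v\|D\rho^{\rm hi}_{t,v}\|_{L^2}^2\le\frac4{2\pi}\int_{|\xi|>\Lambda}|\xi|^{-M}\bar\alpha_t\,d\xi\le\Lambda^{1-M}\bar\alpha_t.
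$$

Apply Cauchy–Schwarz first in $(v,b)$ and then in $t$. Since (7) implies $\sum_t\bar\alpha_t\beta_t=1$,

$$
\sum_t\mathbb E_v\int_{-Z}^Z\beta_t|D\rho^{\rm hi}_{t,v}|\,db
\le\Big(2^\ell\Lambda^{1-M}\sum_t\bar\alpha_t\,\mathbb E_v\int_{-Z}^Z\beta_t\,db\Big)^{1/2}
=\big(2^\ell\Lambda^{1-M}\cdot2Z\big)^{1/2}=2^{1-M/4}.
$$

Adding the three contributions proves the lemma with $C_0=\|\psi'\|_{L^1}$. ∎

### B.3 Proof of Lemma 3

Divide the run into $J$ consecutive phases of at most $\tau$ rounds. Conditions (1) and (4) imply that $\ell:=S+\tau B+2\le mp$ and $T\le\tau J\le m^2$. Counting its output as an evaluation point, client 1 uses at most $2Qm^2$ points.

**An ideal run.** Define $H^{[j]}$ in the same way as $H_1$, but with $g_j,\dots,g_J$ replaced by zero. This map depends only on $A_1,\dots,A_j$ and $u_1,\dots,u_{j-1}$. It agrees with $H_1$ near every point that hits none of the gates $j,\dots,J$.

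In the ideal run, the evaluations of client 1 in phase $j$ are answered using $H^{[j]}$. Let $\mathcal E_j$ be the event that some point from phases $1,\dots,j$ of this run hits gate $j$. If no $\mathcal E_j$ occurs, induction over the evaluations shows that the real and ideal runs coincide, and the output misses gate $J$. It remains to bound $\sum_j\Pr(\mathcal E_j)$.

**Reduction to Lemma 2.** Fix $j$, and condition on the random tape and on $(A_i,u_i)_{i\ne j}$. Give Alice $A_j$ and Bob $(v,b_j)$. Bob can compute every other $b_i$, so he knows $H_2$. He also knows $H^{[i]}$ for $i<j$, and Alice knows $H^{[j]}$.

For a fixed $u\in\{\pm r^{-1/2}\}^r$, consider the following protocol.

1. Bob simulates phases $1,\dots,j-1$ alone and sends Alice the $S$ bits of client 1's memory.
2. They simulate phase $j$, with Alice as client 1 and Bob as all other machines.
3. Each announces whether any point of client 1 in their own simulation satisfied $\|w_j-u\|\le1/2$.

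This protocol exchanges at most $\ell$ bits, and only its last step depends on $u$. Given $u_j=u$, the event $\mathcal E_j$ occurs exactly when someone announces "yes".

Suppose first that Bob receives $b_j=A_jv$ instead. The simulated points then do not depend on $u$. Two unit vectors within $1/2$ of the same point have inner product at least $1/2$. By Hoeffding's inequality, a fixed point is therefore within $1/2$ of a uniformly random $u$ with probability at most $e^{-r/8}$. Averaged over $u$, the probability of a "yes" is at most $2Qm^2e^{-r/8}\le1/(20m)$.

Now restore the shift $\theta_j$. By (1), we have $M-1\ge m/2$ and

$$
\frac\ell{M-1}-\frac\ell m=\frac{\ell(Jr+2)}{m(M-1)}\le\frac{3dp}{m/2}\le6.
$$

Thus $2^{\ell/(M-1)}\le2^{7+(S+\tau B)/m}$. Equations (2) and (4) give

$$
\|\theta_j\|_\infty\le\frac{240L_0}{C_1d}\,2^{-(S+\tau B)/m}\le1.
$$

Apply Lemma 2 for each $u$, average, and sum over $j$. Since $Jr\le d\le m$,

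$$
\sum_{j=1}^J\Pr(\mathcal E_j)\le\frac1{20}+\frac{2^7\cdot240\,L_0C_0}{C_1}+m2^{1-m/8}\le\frac1{10}
$$

when $C_1$ and $m$ are large enough. ∎

## Appendix C Main Theorems

### C.1 Proof of the lower bounds

Let $\lambda=128L_02^{-p}$, and take $r$ as in Lemma 3. Both constructions use $\lambda_J=\lambda$. By the definition of $\omega$, condition (4) then holds whenever

$$
\log(\lambda_1/\lambda)+(\tau-1)B/m\le\omega. \tag{9}
$$

Condition (4) also implies the hypothesis of Lemma 1. On the event of that lemma, a point that misses gate $J$ has $\|\nabla f\|^2\ge4\delta$. A method that solves these instances must therefore hit gate $J$ with probability at least $19/40$. Lemma 3 then forces $T>\tau J$.

**Theorem 1(a).** Take

$$
\lambda_j=\lambda,\qquad J=\lfloor\Delta/(3\lambda^2)\rfloor,\qquad\tau=\lfloor m\omega/B\rfloor+1.
$$

The hypotheses give $J\ge\max\{1,c\Delta/\delta\}$ and $Jr\le d$. Condition (9) holds, and the initial gap is at most $3J\lambda^2\le\Delta$. Hence $TB>J\tau B\ge cm\omega\Delta/\delta$.

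**Theorem 2(a).** Put $\kappa'=\kappa/(32L_0^2)\ge1$, and take

$$
J=\lceil\kappa'\omega\rceil,\qquad\lambda_j=\lambda\,2^{(J-j)/(2\kappa')},\qquad\tau=\lfloor m\omega/(2B)\rfloor+1.
$$

Then $J\le\kappa p$, so $Jr\le d$. Each term on the left of (9) is at most $\omega/2$. Moreover, $\Gamma\le(1-2^{-1/\kappa'})^{-1}\le2\kappa'$. Lemma 1 thus gives $f-f^\star\le\frac\kappa2\|\nabla f\|^2$, and the initial gap is at most $3\sum_j\lambda_j^2\le1$. Hence $TB>J\tau B\ge\kappa'm\omega^2/2$. ∎

### C.2 Proof of the guarantees for Algorithm 1

**Number of iterations.** Rounding and smoothness give $\|Y_k-\nabla_k\Phi(H(x))\|\le\epsilon/32$. We store partial sums accurately enough that

$$
\|\hat g_k-\nabla H_k(x_k)^\top Y_k\|\le\epsilon/16. \tag{10}
$$

Then $\|\hat g_k-\nabla_kf\|\le\epsilon/8$, so each move decreases $f$ by at least $\frac\epsilon4\cdot\frac{3\epsilon}8-\frac{\epsilon^2}{32}=\frac{\epsilon^2}{16}$. We round the new iterate to within $\epsilon^2/100$. Since $\|\nabla f\|^2\le2(f-f^\star)\le2$ at that iterate, the decrease remains at least $\epsilon^2/32$.

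If no client moves, then $\|\nabla f\|^2\le K\epsilon^2$, which proves that the output is correct. The tolerances used are $\epsilon=2^{-i}$ with $0\le i\le p+\mathcal O(1)$. Tolerance $2^{-i}$ lasts at most $1+32\Delta4^i$ iterations. Under the PL inequality, it starts with a gap of $\mathcal O(\kappa\epsilon^2)$ and lasts $\mathcal O(\kappa)$ iterations.

In both settings there are $\mathcal O(I)=\mathcal O(m)$ iterations, each moving a distance at most one. Thus $x$, $U_k$, $Y_k$ and all partial sums have norm $\mathcal O(m)$.

**Memory.** The current iterate, the previous iterate and the partial sum need $\mathcal O(p)$ bits per coordinate. With the counters, this is $\mathcal O(m)$ bits by (1). A client recomputes its uplink surrogate from the previous iterate and tolerance, using its second evaluation. If $S\ge2m\log m$, it also stores the downlink surrogate, which takes

$$
m\log\mathcal O(m^{3/2}/\epsilon_0)=S-\tfrac12m\log m+\mathcal O(m)
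$$

bits. Everything therefore fits in $S$ bits.

**Communication.** Successive values of $U_k$, and of $Y_k$, differ by $\mathcal O(\epsilon)$. Each is therefore within $\mathcal O(\epsilon+m^32^{-S/m})$ of its surrogate. This also holds at the first iteration, by Assumption 3, and when the surrogates are kept at zero.

Encode an integer $s$ with a prefix code of length $\mathcal O(\log(2+|s|))$. By concavity, an iteration with $\epsilon=2^{-i}$ costs

$$
\mathcal O\big(m\,[1+\max\{0,\ i-S/m+3\log m\}]\big)
$$

bits. Row $n$ of $Y_k$ depends only on row $n$ of $U$, and one row costs $\mathcal O(\bar Ep)$ bits. We can thus pack whole rows into rounds, so that some link is at least half full in every round except the last of an iteration. That last round adds at most $B\le m$ to $TB$. Summing over the iterations proves Theorems 1(b) and 2(b). ∎

### C.3 Proof of the guarantees for the sampled version

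Let $\nu=\lceil N^{1/3}\rceil$. At an iteration without a full exchange, let $Y_k$ be the table that step 1 would return, and let $G_k$ be its stored surrogate. The iterate has moved by $\mathcal O(\nu\epsilon)$ since the last full exchange, so $\|Y_k-G_k\|=\mathcal O(\nu\epsilon)$.

If $\nabla H_k=0$, set $\hat g_k=0$. Otherwise, client $k$ draws a row $n$ with probability $q_n=\|\nabla h_{kn}\|^2/\|\nabla H_k\|^2$. It obtains $Y_{kn}$ using $\mathcal O(\bar Ep)$ bits per link, and forms

$$
\nabla H_k^\top G_k+q_n^{-1}\nabla h_{kn}^\top(Y_{kn}-G_{kn}).
$$

This estimate has mean $\nabla H_k^\top Y_k$. By Assumption 2, its variance is at most $\|Y_k-G_k\|^2=\mathcal O(\nu^2\epsilon^2)$. An average of $\mathcal O(\nu^2)$ draws is therefore within $\epsilon/48$ of the mean with probability at least $3/4$, including rounding error.

Following the standard median trick, compute $\mathcal O(\log m)$ independent averages and choose one that is within $\epsilon/24$ of more than half of them. By Hoeffding's inequality, (10) holds with probability at least $1-m^{-2}$. A union bound shows that the iteration count and correctness argument of Appendix C.2 apply with probability $1-\mathcal O(1/m)$.

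There are $\mathcal O(m^2)$ draws, each with second moment $\mathcal O(m^2)$. With probability $1-\mathcal O(m^{-2})$, none has norm above $m^3$, so $\mathcal O(p)$ bits per coordinate still suffice. The averages and the surrogate then occupy $mp+\mathcal O(m\log m)$ bits.

Finally, there are $\mathcal O(p+I/\nu)$ full exchanges. Each costs $\mathcal O(m\log m)$ bits, because the tables are within $\mathcal O(\nu\epsilon)$ of their surrogates. The sampled rows cost $\mathcal O(I\nu^2\bar Ep\log m)$ bits in total. Adding these costs proves Theorems 1(c) and 2(c). ∎
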